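\documentclass[12pt, letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{setspace}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\E}{\mathbf{E}}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}[proposition]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem*{example*}{Running Example}

\title{Tournaments with a Right of Appeal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\onehalfspacing

\begin{abstract}
A manager hires a coworker with whom she must share a fixed prize. The two are risk neutral and know each other's abilities, while the principal knows neither. In every one-shot tournament, the manager does best by hiring the weakest candidate. We show that a right of appeal for the new hire removes this conflict. Suppose that noise is symmetric, unimodal, and smooth near zero, and that smooth, strictly convex effort costs add across rounds without discounting. The principal can then assign any continuous one-shot tournament to each pair of abilities and have it played in every equilibrium, provided payoffs are bounded away from zero. The appeal consists of finitely many Lazear--Rosen matches, always pays out the whole prize, and never takes place in equilibrium. When every ability is available in the candidate pool, the manager can thus be induced to hire the strongest candidate at no cost. As the scale $\sigma$ of the noise grows, the shortest appeal has length of order exactly $\sigma^8$.
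\end{abstract}

\clearpage

\begin{quote}
\emph{``If each of us hires people who are smaller than we are, we shall become a company of dwarfs.''}

\hfill ---David Ogilvy, \emph{Ogilvy on Advertising}
\end{quote}

\section{Introduction}

Many rewards in organizations are fixed in total. A promotion goes to one employee or another, and a bonus pool is set before it is divided. This is a central attraction of tournaments, since an employer whose wage bill is fixed gains nothing by understating performance \citep{Malcomson1984}. It becomes a liability when employees choose their own colleagues. \citet{Lazear1995} argues that incumbents who are paid on relative performance will avoid strong outsiders, and \citet{Carmichael1988} explains academic tenure as a response to the same fear.

\citet{XiaoZaman2026} model this problem as a two-player tournament in the style of \citet{LazearRosen1981}, in which a manager (she) selects the ability of her rival (he). They observe that a fixed prize leads her to the weakest candidate. They therefore tie the prize to total output and give her a head start large enough that she hires the strongest. This remedy gives up the fixed wage bill, and it generally biases the contest away from the one the principal would choose if she could do the hiring herself. The underlying question remains: must a firm change the tournament it wants to run in order to obtain good hires?

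We find that the answer depends on whether the tournament has one round or may have many. With one round and a fixed prize, sabotage cannot be avoided. For every rule for dividing the prize, every monitoring technology, and every selection of pure or mixed equilibria, the manager's payoff is nonincreasing in the new hire's ability (Proposition~\ref{prop:oneshot}).

Our main result is that the conflict can be removed entirely by rounds that are never played. The manager announces both abilities, and the new hire may object. If he does not, they play the tournament that the principal has assigned to the announced abilities. If he objects and she stands by her announcement, the prize is divided by an \emph{appeal}, which is a finite sequence of fair Lazear--Rosen matches from which one party may withdraw. We construct an appeal that, in every equilibrium, gives almost the whole prize to whichever party told the truth (Proposition~\ref{prop:appeal}). It follows that the principal can act as if abilities were verifiable. Any assignment of continuous one-shot tournaments to abilities that keeps payoffs bounded away from zero is implemented exactly, in every equilibrium (Proposition~\ref{prop:main}).

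In particular, suppose that every ability is available in the pool, as in \citet{XiaoZaman2026}. Then the principal can have the strongest candidate hired and run any such tournament, including one that handicaps the manager. She need not know the manager's ability. If only the manager knows the pool, it suffices that the assigned payoff of the manager rise strictly with the new hire's ability. The weak form of this condition would be needed even with verifiable abilities.

These results require risk-neutral agents who know each other's abilities and do not discount, costs that add across rounds, and a principal who knows the cost function and the noise distribution. The noise density must be symmetric, unimodal, and smooth near zero, but its variance is unrestricted. Noise affects only the length of the appeal. If $\sigma$ is its scale, our appeal has $O(\sigma^8)$ matches, and no procedure built from messages, lotteries, and matches with bounded head starts achieves a smaller order (Proposition~\ref{prop:length} and Corollary~\ref{cor:length}).

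The literature on delegated hiring has mostly sought to shelter the incumbent, through tenure \citep{Carmichael1988}, limits on communication \citep{FriebelRaith2004}, or a head start \citep{XiaoZaman2026}. \citet{Sengupta2004} shows in a different contracting model that tenure is not always needed. In our solution the manager remains fully exposed to competition, and total pay is the same after every history. Work on biased contests \citep{DrugovRyvkin2017,FuWu2020} and multi-battle contests \citep{KonradKovenock2009,DengFuLiWu2026} studies how the format affects effort. We use additional battles to establish a fact that the principal cannot observe. Our one-shot result rests on the known fact that two-player contests are strategically zero-sum \citep{MoulinVial1978,HwangReyBellet2020}, which \citet{KuangLu2026} also exploit. \citet{Ding2026} proves a related comparative static for all-pay auctions.

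The pattern of announcement and challenge comes from \citet{MooreRepullo1988}. Their mechanism relies on fines that can be levied on both parties at once, which requires a budget breaker in the sense of \citet{Holmstrom1982}. A fixed prize rules out such fines, much as renegotiation does in \citet{MaskinMoore1999}. The closest result to ours is that of \citet{Evans2012}, who shows that implementation is restored when messages are costly, because messages can then serve as punishments. We share the idea that sunk costs can stand in for fines. Here, however, messages are free and liability is limited. The only cost is hidden effort, which no one can be made to exert: every history of our appeal can occur without any effort at all. The difficulty is to make this voluntary cost decisive, and to do so in every equilibrium. The final test in our appeal resembles the review strategies of \citet{Radner1985}. Our lower bound combines a relative-entropy argument, as in \citet{Gossner2011}, with a bound on the variance of continuation payoffs, as in \citet{SugayaWolitzky2023}.

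\section{The Model}

\subsection{Setup}

Abilities lie in $\Theta=[\underline\theta,\bar\theta]$, where $0<\underline\theta<\bar\theta$. A manager $m$ of ability $\theta_m\in\Theta$ chooses the ability $\theta_n$ of a new hire $n$ from a \emph{pool}, which is a nonempty compact subset of $\Theta$. The pool is \emph{full} if it equals $\Theta$. After hiring, the \emph{state} $\omega=(\theta_m,\theta_n)$ is common knowledge between the agents. The principal does not observe it.

Work takes place in one or more rounds. In each round, the agents simultaneously choose hidden efforts $e_i\in[0,\bar e]$ at cost $c(e_i)/\theta_i$. The function $c$ is twice continuously differentiable, with $c(0)=c'(0)=0$ and $c''>0$ on $[0,\bar e]$. Output is $y_i=e_i+\varepsilon_i$, where the shocks have mean zero and are independent across rounds. The difference $\varepsilon_n-\varepsilon_m$ has distribution $G(x)=F(x/\sigma)$ and density $g$. The density $f$ of $F$ is symmetric, unimodal, and continuously differentiable near zero. We take $\sigma\geq1$, which is a normalization because the scale of $F$ is arbitrary.

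The principal knows $c$, $G$, and $\Theta$. She commits to a rule for dividing a prize $V>0$. Payments are nonnegative and sum to $V$ after every history. An agent's payoff is expected pay minus the sum of that agent's effort costs.

A \emph{one-shot tournament} has a single round. It is described by a measurable function $W:[0,\bar e]^2\to[0,V]$, which gives the manager's expected pay as a function of efforts. The new hire receives $V-W$ in expectation. This covers every way of measuring performance and of dividing the prize. For example, winner-take-all with a head start $h$ has $W=V\,G(e_m-e_n+h)$. The tournament is \emph{continuous} if $W$ is.

A \emph{match} is a round in which only the winner is observed. The manager wins if $y_m+h\geq y_n$, where $|h|\leq\bar H$ for a fixed bound $\bar H$. The match is \emph{fair} if $h=0$.

A \emph{multistage tournament} has a bounded number of stages. Each stage is a match, a public lottery with finitely many outcomes, or a stage in which one or both agents send free public messages. The public history determines what happens next, and play ends with either a division of $V$ or a one-shot tournament. The tournament is \emph{ordinal} if it always ends with a division. Its \emph{length} is the largest number of matches along any history.

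An \emph{equilibrium} in a given state is a perfect public equilibrium: strategies depend on the public history and are mutual best responses after each such history. Agents may randomize over efforts, and over finitely many messages at each stage. An equilibrium of the whole game consists of an equilibrium in each state and an optimal hiring choice.

\subsection{Tournament Stage}

We begin with one-shot tournaments. To include the contracts of \citet{XiaoZaman2026}, the next lemma also allows the prize to grow with output.

\begin{lemma}\label{lem:payoff}
Suppose that there is one round and that expected payments are bounded measurable functions of efforts that sum to $V+\alpha(e_m+e_n)$, where $V,\alpha\geq0$. Fix $\theta_m$ and two abilities $\theta'<\theta$ of the new hire, and select any equilibrium for each. Let $U_m(\theta')$ and $U_m(\theta)$ be the manager's payoffs. Let $D_e$ and $D_c$ be the changes in $\E[e_n]$ and $\E[c(e_n)]$ from $\theta'$ to $\theta$. Then $D_c\geq0$ and
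\begin{equation}\label{eq:sandwich}
\alpha D_e-\frac{D_c}{\theta'}\;\leq\;U_m(\theta)-U_m(\theta')\;\leq\;\alpha D_e-\frac{D_c}{\theta}.
\end{equation}
\end{lemma}

All proofs are in Appendix~\ref{app:proofs}. The lemma says that the manager collects what a stronger colleague adds to the prize and bears the cost of his additional effort. The rule for dividing the prize affects how much harder he works, but it cannot shift this cost away from her.

\subsection{Hiring Stage}

With a fixed prize, $\alpha=0$ and only the cost remains.

\begin{proposition}\label{prop:oneshot}
In every one-shot tournament and under every selection of equilibria, the manager's payoff is nonincreasing in $\theta_n$. If the pool is full, then in every equilibrium of the whole game the new hire's effort satisfies $c(\E[e_n])\leq\underline\theta V$. Both conclusions continue to hold if the manager selects the one-shot tournament from a menu.
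\end{proposition}

Thus, when very weak candidates are available, the new hire contributes almost nothing. The manager may be willing to hire a strong candidate, but only if his effort, measured by $\E[c(e_n)]$, is the same as that of the weakest.

\begin{example*}[Uniform--Quadratic]
Let $F$ be uniform on $[-\frac12,\frac12]$, let $c(e)=e^2/2$, and let $\sigma$ be large. Under winner-take-all with head start $h$, efforts are $e_i=\theta_iV/\sigma$, and
\begin{equation}\label{eq:example}
U_m=\frac V2+\frac{Vh}{\sigma}+\frac{V^2}{\sigma^2}\Big(\frac{\theta_m}{2}-\theta_n\Big).
\end{equation}
For every $h$, the manager hires the weakest candidate. A head start that rose fast enough with $\theta_n$ would reverse her preference. But if she reported $\theta_n$ herself, she would hire the weakest candidate and call him the strongest.
\end{example*}

\section{The Appeal}\label{sec:appeal}

The new hire could expose a false report. He would also like to contest a true one, however, and whatever the principal takes from one agent she must give to the other. She therefore needs a way to settle a dispute in which the manager claims that the state is $A$ and the new hire claims that it is $B$.

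\begin{proposition}\label{prop:appeal}
For every $\epsilon\in(0,V/2)$ there is a constant $K$, depending only on $(F,c,\Theta,V,\epsilon)$, with the following property. For every $\sigma\geq1$ and every two distinct states $A$ and $B$, there is an ordinal tournament $\mathcal A(A,B)$ with at most $K\sigma^8$ matches, all of them fair, such that:
\begin{enumerate}[label=(\roman*)]
\item an equilibrium exists in every state;
\item in state $A$, every equilibrium gives the manager a payoff of at least $V-\epsilon$;
\item in state $B$, every equilibrium gives the new hire a payoff of at least $V-\epsilon$.
\end{enumerate}
\end{proposition}

The two states are arbitrary. They may be very close, and the appeal may reward an agent for being weak. Since payoffs are net of effort costs, the appeal also dissipates at most $\epsilon$ of the prize in these states.

The construction works as follows. The agents play up to $T$ matches. Before each match, and after the last, the new hire may withdraw.\footnote{For some pairs of states the roles are reversed, and it is the manager who may withdraw.} If he persists to the end, he receives almost the whole prize unless the manager has won noticeably more than half of the matches. His pay declines so gradually in her number of wins that no single match matters much. If he withdraws, he receives slightly more than persisting would be worth to him in state $A$. A withdrawal may also trigger a small \emph{closing match}, and this is more likely when the manager has just lost. The new hire is compensated for the closing match, so its entire effort cost falls on her.

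Suppose first that the new hire is expected to withdraw after the next match. The manager then has a reason to win that he does not share, since winning makes the wasteful closing match less likely. She works harder than he does and wins with probability about $\frac12+\gamma$, for some $\gamma>0$ that does not depend on $T$. If he keeps persisting, this happens in every match, and over many matches her lead becomes evident. Persisting is then worth almost nothing, and he withdraws.

Suppose instead that he is expected to persist. Neither agent then has much at stake in any one match, so both exert little effort. The manager wins about half of the matches, and persisting is worth almost $V$.

Each expectation is thus nearly self-confirming, as in a war of attrition. The choice between them is made at the last date. The closing match is worth slightly different amounts to the new hire in the two states, and we use this difference to make him withdraw at date $T$ in state $A$ and persist in state $B$. The proof shows that this preference, however small, survives $T$ steps of backward induction.

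\begin{remark}
The backward induction determines behavior uniquely at every history in states $A$ and $B$, whatever efforts were chosen earlier. Parts (ii) and (iii) therefore also hold for all subgame-perfect equilibria when the agents observe each other's past efforts.
\end{remark}

\section{Costless Delegation}

A \emph{plan} assigns a continuous one-shot tournament $\Gamma(\omega)$ to each state $\omega$. It describes what the principal would do if abilities were verifiable, and it may depend on $\omega$ in any way. A plan is \emph{interior} if there is a number $\underline u>0$ such that, for every $\omega$, every equilibrium of $\Gamma(\omega)$ in state $\omega$ gives each agent at least $\underline u$. For instance, winner-take-all plans with head starts in $[-\bar H,\bar H]$ are interior when the noise has full support, because zero effort guarantees $V\,G(-\bar e-\bar H)$. Any plan becomes interior if the prize is enlarged by an arbitrarily small salary for each agent.

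Given an interior plan, set $\epsilon=\underline u/3$ and consider the following \emph{tournament with a right of appeal}.
\begin{enumerate}
\item After hiring, the manager announces a state $A$.
\item The new hire accepts, or he objects and names a state $B\neq A$. If he accepts, the agents play $\Gamma(A)$.
\item After an objection, the manager concedes or insists. If she concedes, she receives $2\epsilon$ and he receives $V-2\epsilon$. If she insists, they play $\mathcal A(A,B)$.
\end{enumerate}

\begin{proposition}\label{prop:main}
For every $\sigma\geq1$ and every interior plan, the tournament with a right of appeal has an equilibrium in every state. In every state $\omega$ and every equilibrium, the manager announces $\omega$, the new hire accepts, and the agents play an equilibrium of $\Gamma(\omega)$.
\end{proposition}

Implementation is exact. In equilibrium there is one round of work, and efforts and payments are those that would arise if the principal observed both abilities. The consequences for hiring follow by choosing the plan.

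\begin{corollary}[Full pool]\label{cor:full}
Suppose that the pool is full. For each $\theta_m$, let $\Gamma^*(\theta_m)$ be a continuous one-shot tournament whose equilibria in state $(\theta_m,\bar\theta)$ give each agent at least some common $\underline u>0$. There is a multistage tournament with the same prize that has an equilibrium and in which, in every equilibrium, each type $\theta_m$ hires $\bar\theta$ and the only round played is $\Gamma^*(\theta_m)$.
\end{corollary}

\begin{corollary}[Private pool]\label{cor:private}
Suppose that only the manager knows the pool. Consider an interior plan under which her equilibrium payoff $U_m(\theta_m,\theta_n)$ is unique in each state. If $U_m$ is strictly increasing in $\theta_n$, then in every equilibrium of the tournament with a right of appeal she hires the strongest candidate in the pool, and the plan is carried out. If $U_m$ is not nondecreasing in $\theta_n$, then some manager facing some pool would reject the strongest candidate under this plan even if $\omega$ were verifiable.
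\end{corollary}

\begin{example*}[Uniform--Quadratic]
Let $\Gamma(\omega)$ be winner-take-all with head start $h=2\theta_nV/\sigma$. By \eqref{eq:example},
\[
U_m=\frac V2+\frac{V^2}{\sigma^2}\Big(\frac{\theta_m}{2}+\theta_n\Big),
\]
and both payoffs exceed $V/4$ when $\sigma$ is large. With a right of appeal, the manager hires the strongest candidate in every pool. Efforts remain $\theta_iV/\sigma$, exactly as in a fair tournament with honest hiring.
\end{example*}

\begin{remark}[Output-dependent prizes]\label{rem:output}
The proof of Proposition~\ref{prop:main} needs only that expected payments in each $\Gamma(\omega)$ be continuous and sum to at most $V$. It therefore covers interior plans with a prize $\alpha(y_m+y_n)$, if the principal promises a prize $V\geq2\alpha\bar e$ in the event of an objection. She can then use the payout ratio and head start that would be optimal without managerial discretion. This removes the opportunity cost of delegation identified by \citet[Remark~3]{XiaoZaman2026}.
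\end{remark}

\section{Optimal Length}

The exponent in Proposition~\ref{prop:appeal} has a simple source. A closing match wastes effort worth about $\sigma^{-2}$. A stake of size $s$ moves the probability of winning by about $s\sigma^{-2}$. The manager's edge $\gamma$ is therefore of order $\sigma^{-4}$, and detecting it takes about $\gamma^{-2}$ matches. The next result shows that no other ordinal design avoids this delay.

\begin{proposition}\label{prop:length}
There is a constant $K'$, depending only on $(F,c,V)$, with the following property. Suppose that $\sigma$ is large enough that $G(\bar e+\bar H)\leq2/3$. Take any ordinal tournament of length $T$, any states $A=(\theta_m^A,\theta_n^A)$ and $B=(\theta_m^B,\theta_n^B)$, and any equilibrium in each. The payoffs satisfy
\begin{equation}\label{eq:length}
U_m^B+U_n^A\;\geq\;V-K'\,(\theta_m^A+\theta_n^B)\Big(\frac1{\sigma^2}+\frac{\bar\theta\sqrt T}{\sigma^4}\Big).
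\end{equation}
\end{proposition}

In a short tournament, each agent can send the messages that suit the other state and exert no effort. The public record then looks almost the same whichever of them is lying. Because the prize must be paid out, the two lies cannot both be punished.

\begin{corollary}\label{cor:length}
Under the assumptions of Proposition~\ref{prop:length}, the following hold.
\begin{enumerate}[label=(\roman*)]
\item Fix $\epsilon<V/2$. There is a number $k>0$, independent of $\sigma$, such that for all large $\sigma$, the inequalities $U_m^A\geq V-\epsilon$ and $U_n^B\geq V-\epsilon$ require $T\geq k\sigma^8$.
\item If the pool is full, then in every equilibrium of the whole game the agents' total expected effort cost is at most $K'(\theta_m+\underline\theta)(\sigma^{-2}+\bar\theta\sqrt T\sigma^{-4})$.
\end{enumerate}
\end{corollary}

By part (i), the order $\sigma^8$ in Proposition~\ref{prop:appeal} is optimal. An ordinal tournament also needs this length to implement some interior plans, such as one that pays the manager $3V/4$ in one state and $V/4$ in all others. Part (ii) shows that the hiring problem alone can require a long procedure.

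\begin{example*}[Uniform--Quadratic]
A fair winner-take-all tournament against the strongest candidate has total effort cost $(\theta_m+\bar\theta)V^2/(2\sigma^2)$. Suppose that $\bar\theta$ is a sufficiently large multiple of $\theta_m$. By part (ii), an ordinal tournament that produces this outcome under a full pool must have length at least of order $\sigma^4$. Corollary~\ref{cor:full} achieves it with length of order $\sigma^8$. We do not determine the exact order for this particular outcome.
\end{example*}

\section{Conclusion}

A manager who shares a fixed prize with the person she hires prefers a weak colleague in every one-shot tournament. The fixed prize does not by itself force this outcome, and neither do noisy rankings or limited liability. When the two agents know each other's abilities, a right of appeal lets the principal condition the tournament on those abilities at no cost. Hiring incentives can then be provided without distorting the contest that is played, fully so when every ability is available in the pool.

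The result identifies what is possible under commitment, and the procedure is demanding. The appeal is long when performance is noisy, and we have shown that this cannot be avoided. It is also tuned to the cost function and the noise distribution, and it relies on many steps of backward induction. We have not allowed for discounting or collusion. Nor have we relaxed common knowledge of abilities, to which subgame-perfect implementation is known to be sensitive \citep{AghionEtAl2012}. Our results suggest that frictions of this kind are what make remedies such as head starts and tenure valuable.

\newpage
\appendix
\counterwithin{equation}{section}
\counterwithin{lemma}{section}

\section{Proofs}\label{app:proofs}

\subsection{Preliminaries}

Write $\lambda=\sigma^{-2}\leq1$ and $x^+=\max\{x,0\}$. Let $\kappa>0$ and $\bar\kappa$ be the minimum and maximum of $c''$ on $[0,\bar e]$. Symmetry and unimodality give $G(0)=1/2$, $f(0)>0$, and $g\leq f(0)/\sigma$. We use the theorem of \citet{Glicksberg1952} that a game with compact metric action spaces and continuous payoffs has a mixed equilibrium.

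The \emph{stake} $\Delta_i$ of agent $i$ in a match is $i$'s continuation payoff after winning minus that after losing. Up to constants, the payoffs in a fair match are $\Delta_iG(e_i-e_j)-c(e_i)/\theta_i$.

\begin{lemma}[Small stakes]\label{lem:small}
There are $\bar s>0$ and $C\geq1$, depending only on $(F,c,\Theta)$, such that the following holds for every $\sigma\geq1$ and every state $\omega$. A fair match with stakes $\Delta=(\Delta_m,\Delta_n)\in[-\bar s,\bar s]^2$ has a unique equilibrium $(e_m,e_n)$, which is pure. Let $p^\omega(\Delta)$ be the manager's probability of winning and $k_i^\omega(\Delta)=c(e_i)/\theta_i$. Then:
\begin{enumerate}[label=(\roman*)]
\item $p^\omega(\Delta)\in[\frac13,\frac23]$, $\;p^\omega(0,0)=\frac12$, and $|p^\omega(\Delta)-p^\omega(\Delta')|\leq C\lambda\|\Delta-\Delta'\|_\infty$;
\item $G(e_m)\leq\frac12+C\lambda|\Delta_m|$, and $p^\omega(\beta,0)\geq\frac12+\lambda\beta/C$ for $\beta\in[0,\bar s]$;
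\item $\lambda(\Delta_i^+)^2/C\leq k_i^\omega(\Delta)\leq C\lambda\Delta_i^2$;
\item if the winner receives $\delta\in(0,\bar s]$ and the loser nothing, distinct states yield distinct pairs of equilibrium payoffs.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $e_0\in(0,\bar e)$ such that $F(e_0)\leq2/3$ and, on $[-e_0,e_0]$, the density $f$ is continuously differentiable with $f\geq f(0)/2$ and $|f'|\leq L$ for some $L$. Part (iv) will require $e_0$ to be small, independently of $\sigma$. For $|x|\leq e_0$ we have $f(0)/(2\sigma)\leq g(x)\leq f(0)/\sigma$ and $|g'(x)|\leq L$. Then choose $\bar s$ with
\[
2\bar\theta f(0)\bar s<\kappa e_0\qquad\text{and}\qquad4\bar\theta L\bar s\leq\kappa .
\]

If $\Delta_i\leq0$, zero effort is strictly dominant. Otherwise, effort $e$ gains at most $\bar sf(0)e$ relative to zero effort and costs at least $\kappa e^2/(2\bar\theta)$. Hence every effort $e\geq e_0$ is strictly dominated by zero. On $[0,e_0]^2$, each payoff is strictly concave in own effort, since $\bar sL<\kappa/\bar\theta$. When $\Delta_i>0$, the marginal payoff at zero effort is positive there. Equilibria are therefore pure, and they are exactly the solutions in $[0,e_0]^2$ of
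\begin{equation}\label{eq:foc}
e_i=(c')^{-1}\big(\theta_i\Delta_i^+\,g(e_m-e_n)\big),\qquad i\in\{m,n\}.
\end{equation}
The right side maps $[0,e_0]^2$ into itself. It is a contraction in the sup norm with modulus at most $2\bar\theta\bar sL/\kappa\leq1/2$, so the equilibrium is unique.

Changing $\Delta$ to $\Delta'$ moves the right side of \eqref{eq:foc} by at most $\bar\theta f(0)\|\Delta-\Delta'\|_\infty/(\kappa\sigma)$. It therefore moves the fixed point by at most twice that amount. Equation \eqref{eq:foc} also gives
\[
\frac{\underline\theta f(0)\Delta_i^+}{2\bar\kappa\sigma}\leq e_i\leq\frac{\bar\theta f(0)\Delta_i^+}{\kappa\sigma}.
\]
Together with the bounds on $g$ and $\kappa e^2/2\leq c(e)\leq\bar\kappa e^2/2$, these facts yield (i)--(iii).

For (iv), both efforts are positive. Put $x=e_m-e_n$ and $\psi=c/c'$. Using \eqref{eq:foc} to eliminate $\theta_i$, the pair of payoffs is $\delta\,\Phi(e_m,e_n)$, where
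\[
\Phi(e_m,e_n)=\big(G(x)-g(x)\psi(e_m),\;1-G(x)-g(x)\psi(e_n)\big).
\]
As $e\to0$, we have $\psi(e)\to0$ and $\psi'(e)=1-c(e)c''(e)/c'(e)^2\to1/2$. Also, $\sigma g(x)=f(x/\sigma)$ and $|\sigma g'(x)|\leq L$. Hence, as $e_0\to0$,
\[
\sigma D\Phi\;\to\;f(0)\begin{pmatrix}1/2&-1\\-1&1/2\end{pmatrix}
\]
uniformly on $(0,e_0]^2$ and in $\sigma\geq1$. The limit has smallest singular value $f(0)/2$. Take $e_0$ so small that $\sigma D\Phi$ is within $f(0)/4$ of the limit in operator norm. Integrating along segments then shows that $\Phi$ is injective on $(0,e_0]^2$. Thus payoffs determine efforts, and efforts determine the state through \eqref{eq:foc}.
\end{proof}

The next lemma will keep stakes small throughout a long sequence of matches. The \emph{slope} of a function $u:\mathbb Z\to\mathbb R$ is $\sup_z|u(z+1)-u(z)|$.

\begin{lemma}[Smoothing]\label{lem:smooth}
There is an absolute constant $C_0$ with the following property. Let $p\in[\frac13,\frac23]$ and $0\leq t\leq T$. Let $u_t,\dots,u_T:\mathbb Z\to\mathbb R$ be such that $u_T$ has slope at most $\ell$ and
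\[
\big|u_s(z)-p\,u_{s+1}(z+1)-(1-p)\,u_{s+1}(z)\big|\leq R\qquad\text{for all $z$ and all }t\leq s<T.
\]
Then $u_t$ has slope at most $\ell+C_0R\sqrt T$. Moreover, $|u_t(z)-\E[u_T(z+Z_{T-t})]|\leq RT$, where $Z_j$ is binomial with parameters $(j,p)$.
\end{lemma}

\begin{proof}
Let $r_s(z)$ be the expression inside the absolute value. Iteration gives
\[
u_t(z)=\E[u_T(z+Z_{T-t})]+\sum_{s=t}^{T-1}\E[r_s(z+Z_{s-t})],
\]
which proves the second claim. The first term has slope at most $\ell$. Let $b_j$ be the probability mass function of $Z_j$. It is unimodal, and Stirling's formula gives $\max b_j\leq C_1/\sqrt{j+1}$ for an absolute constant $C_1$. Hence $z\mapsto\E[r_s(z+Z_j)]$ has slope at most
\[
R\sum_x|b_j(x)-b_j(x-1)|=2R\max b_j\leq\frac{2C_1R}{\sqrt{j+1}}.
\]
Summing over $j<T$ proves the first claim with $C_0=4C_1$.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:payoff} and Proposition~\ref{prop:oneshot}}

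\begin{proof}[Proof of Lemma~\ref{lem:payoff}]
For a mixed effort $\nu$, let $s_\theta(\nu)=\E_\nu[\alpha e-c(e)/\theta]$. Let $(\mu_m,\mu_n)$ and $(\mu_m',\mu_n')$ be the equilibria at $\theta$ and $\theta'$. The manager's payoff function $u_m$ does not depend on the new hire's ability, and for every $\nu$,
\[
u_m(\mu_m,\nu)+u_n(\mu_m,\nu;\theta)=V+s_{\theta_m}(\mu_m)+s_\theta(\nu).
\]
Type $\theta$ weakly prefers $\mu_n$ to $\mu_n'$ against $\mu_m$. Therefore,
\[
u_m(\mu_m,\mu_n)-u_m(\mu_m,\mu_n')\leq s_\theta(\mu_n)-s_\theta(\mu_n')=\alpha D_e-D_c/\theta.
\]
Since $U_m(\theta')\geq u_m(\mu_m,\mu_n')$, the upper bound in \eqref{eq:sandwich} follows. Interchanging $\theta$ and $\theta'$ gives the lower bound. The two bounds together imply $D_c(1/\theta'-1/\theta)\geq0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:oneshot}]
Monotonicity is Lemma~\ref{lem:payoff} with $\alpha=0$. If the manager hires $\theta>\underline\theta$ from a full pool, then $U_m(\theta)\geq U_m(\underline\theta)$, so \eqref{eq:sandwich} forces $D_c=0$. Thus $\E[c(e_n)]$ is the same as for type $\underline\theta$. That type can guarantee a nonnegative payoff, so $\E[c(e_n)]\leq\underline\theta V$. Jensen's inequality gives the stated bound. With a menu, the manager can hire a weaker candidate and select the same tournament, so both comparisons still apply.
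\end{proof}

\subsection{Proof of Proposition~\ref{prop:appeal}}

\begin{proof}
\textbf{Step 1: Settlements.}
Let $\delta=\min\{\epsilon/4,\bar s\}$. A \emph{closing match} is a fair match whose winner receives $\delta$. Let $u_i^\omega\in[0,\delta]$ be its equilibrium payoffs and $k^\omega=\delta-u_m^\omega-u_n^\omega$ its total effort cost. By Lemma~\ref{lem:small}(iv), some agent's payoff differs between $A$ and $B$. The proposition is unchanged if we interchange the two agents and also interchange $A$ and $B$. We may therefore assume that
\[
\xi\equiv u_n^B-u_n^A\neq0 .
\]
Note that $|\xi|\leq\delta$.

For $x\in[\delta,V-\delta]$ and $\pi\in[0,1]$, define the \emph{settlement} $S(x,\pi)$ as follows. The new hire is paid $x-\pi u_n^A$. With probability $\pi$, a closing match is held, and he receives an additional $\delta$ if he wins it. The manager receives the rest of $V$. All payments lie in $[0,V]$. The equilibrium payoffs are
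\begin{equation}\label{eq:settle}
\begin{array}{lll}
\text{in state }A:&\quad x\ \text{ for }n,&\quad V-x-\pi k^A\ \text{ for }m;\\[2pt]
\text{in state }B:&\quad x+\pi\xi\ \text{ for }n,&\quad V-x-\pi\xi-\pi k^B\ \text{ for }m.
\end{array}
\end{equation}

\textbf{Step 2: Parameters.}
Let $\beta=k^A/3\leq\delta/3$ and $\gamma=p^A(\beta,0)-\frac12$. By Lemma~\ref{lem:small},
\begin{equation}\label{eq:gamma}
\frac{2\delta^2\lambda^2}{3C^2}\leq\gamma\leq\frac16 .
\end{equation}
For an integer $T$, put
\[
\ell=\frac{3V}{\gamma T},\qquad R=8C\ell^2,\qquad\iota=\frac{|\xi|}{4(T+1)} .
\]
We require
\begin{equation}\label{eq:params}
\ell\leq\frac\delta3,\qquad4C\ell\leq\gamma,\qquad C_0R\sqrt T\leq\ell,\qquad RT\leq\delta,\qquad\frac{9V}{4\gamma^2T}\leq\delta .
\end{equation}
Since $\ell/\gamma=3V/(\gamma^2T)$ and $\ell^2T=9V^2/(\gamma^2T)$, all five conditions hold once $\gamma^2T$ exceeds a constant that depends only on $(C,V,\delta)$. By \eqref{eq:gamma}, we can choose such a $T$ with $T+1\leq K\sigma^8$, where $K$ depends only on $(F,c,\Theta,V,\epsilon)$.

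Let $\varphi(z)$ equal $V-2\delta$ for $z\leq(\frac12+\frac\gamma3)T$, equal $\delta$ for $z\geq(\frac12+\frac{2\gamma}3)T$, and be linear in between. It is nonincreasing and has slope at most $\ell$. By Chebyshev's inequality, a binomial variable with $T$ trials differs from its mean by at least $\gamma T/3$ with probability at most $9/(4\gamma^2T)\leq\delta/V$. Therefore,
\begin{equation}\label{eq:test}
\E\big[\varphi(\mathrm{Bin}(T,\tfrac12+\gamma))\big]\leq2\delta,\qquad\E\big[\varphi(\mathrm{Bin}(T,\tfrac12))\big]\geq V-3\delta .
\end{equation}

\textbf{Step 3: The terms of withdrawal.}
Define functions $P_t:\mathbb Z\to\mathbb R$ backward from $P_T=\varphi$. Writing $d=P_{t+1}(z)-P_{t+1}(z+1)$, set
\begin{equation}\label{eq:P}
P_t(z)=\iota+P_{t+1}(z)-p^A(d+\beta,d)\,d-k_n^A(d+\beta,d).
\end{equation}
We claim that each $P_t$ is well defined and nonincreasing, with slope at most $2\ell$.

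This holds at $T$. Suppose that it holds at all dates after $t$. Then $0\leq d\leq2\ell$ and $d+\beta\leq\delta\leq\bar s$, so \eqref{eq:P} is well defined. In a match with stake $d\geq0$, the new hire's equilibrium payoff lies between his continuation payoffs after losing and after winning, because he can exert zero effort. Hence
\begin{equation}\label{eq:between}
\iota+P_{t+1}(z+1)\leq P_t(z)\leq\iota+P_{t+1}(z),
\end{equation}
and so $P_t$ is nonincreasing. By Lemma~\ref{lem:small},
\[
\big|p^A(d+\beta,d)-(\tfrac12+\gamma)\big|\,d+k_n^A(d+\beta,d)\leq2Cd^2\leq R .
\]
Lemma~\ref{lem:smooth} thus applies to the functions $P_s-(T-s)\iota$, $s\geq t$, with $p=\frac12+\gamma$. By \eqref{eq:params}, $P_t$ has slope at most $2\ell$. This proves the claim.

By \eqref{eq:between} and $(T+1)\iota\leq\delta/4$, we have $P_t(z)+\iota\in[\delta,V-\delta]$ for all $t$ and $z$. The second part of Lemma~\ref{lem:smooth} and \eqref{eq:test} give
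\begin{equation}\label{eq:P0}
P_0(0)+\iota\leq2\delta+RT+(T+1)\iota\leq\tfrac{13}4\delta .
\end{equation}

\textbf{Step 4: The appeal.}
Let $\pi^*=1$ if $\xi>0$ and $\pi^*=0$ if $\xi<0$, so that $\pi^*\xi=\xi^+$. At date $t=0,\dots,T$, the agents have played $t$ matches, of which the manager has won some number $z$. The new hire then withdraws or persists.
\begin{itemize}
\item If he withdraws, play ends with $S(P_t(z)+\iota,\pi)$. Here $\pi=2/3$ if $t\geq1$ and the manager lost match $t$, and $\pi=1/3$ otherwise.
\item If he persists and $t<T$, a fair match is played and date $t+1$ begins.
\item If he persists at date $T$, play ends with $S(\varphi(z),\pi^*)$.
\end{itemize}
This ordinal tournament is $\mathcal A(A,B)$. It has at most $T+1$ matches and finitely many public histories. In any state, backward induction with an equilibrium selected in each match yields an equilibrium. This proves (i).

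\textbf{Step 5: State $A$.}
We show that in every equilibrium the new hire withdraws at every history. At date $T$, persisting gives him $P_T(z)$ and withdrawing gives him $P_T(z)+\iota$, so he withdraws.

Suppose that he withdraws at every history of date $t+1$. Consider the match that follows if he persists at $(t,z)$. By \eqref{eq:settle}, the continuation payoffs of $(m,n)$ are
\begin{align*}
&\big(V-P_{t+1}(z+1)-\iota-\beta,\;\;P_{t+1}(z+1)+\iota\big)&&\text{if the manager wins},\\
&\big(V-P_{t+1}(z)-\iota-2\beta,\;\;P_{t+1}(z)+\iota\big)&&\text{if she loses}.
\end{align*}
The stakes are $(d+\beta,d)$. By Lemma~\ref{lem:small} the match has a unique equilibrium, and by \eqref{eq:P} it gives the new hire $P_t(z)$. Withdrawing gives him $\iota$ more, which completes the induction.

He therefore withdraws at date $0$. By \eqref{eq:P0}, the manager's payoff is $V-P_0(0)-\iota-\beta\geq V-4\delta\geq V-\epsilon$. This proves (ii).

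\textbf{Step 6: State $B$ without withdrawal.}
Consider the game in state $B$ in which the new hire must always persist. Let $M_t(z)$ and $N_t(z)$ be the continuation payoffs of $m$ and $n$, defined by backward induction for all $z\in\mathbb Z$. By \eqref{eq:settle},
\[
N_T=\varphi+\xi^+,\qquad M_T=V-N_T-\pi^*k^B ,
\]
and both have slope at most $\ell$.

Suppose that $M_s$ and $N_s$ are uniquely defined and have slope at most $2\ell$ for all $s>t$. The stakes in the match after $(t,z)$ are then at most $2\ell\leq\bar s$ in absolute value. Hence $M_t(z)$ and $N_t(z)$ are uniquely defined. Each differs from the simple average of its two successors by at most
\[
\big|p^B(\Delta)-\tfrac12\big|\,|\Delta_i|+k_i^B(\Delta)\leq2C(2\ell)^2=R .
\]
Lemma~\ref{lem:smooth} with $p=\frac12$ shows that $M_t$ and $N_t$ have slope at most $2\ell$, which completes the induction. The same lemma and \eqref{eq:test} give
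\begin{equation}\label{eq:N0}
N_0(0)\geq V-3\delta+\xi^+-RT\geq V-4\delta .
\end{equation}

\textbf{Step 7: The new hire never withdraws in state $B$.}
We claim that, for all $t$ and $z$,
\begin{equation}\label{eq:gap}
N_t(z)\geq P_t(z)+\xi^+-(T-t)\iota .
\end{equation}
Equality holds at $T$. Suppose that \eqref{eq:gap} holds at $t+1$. Let $e_m$ be the manager's effort in the match after $(t,z)$ in Step~6. If the new hire exerts zero effort in this match, she wins with probability $q=G(e_m)$. With $d$ as in \eqref{eq:P}, Lemma~\ref{lem:small} and \eqref{eq:params} give
\[
q\;\leq\;\tfrac12+2C\ell\;\leq\;\tfrac12+\gamma-2C\ell\;\leq\;p^A(d+\beta,d).
\]
His equilibrium payoff is at least his payoff from zero effort. Since $d\geq0$ and $k_n^A\geq0$,
\begin{align*}
N_t(z)&\geq qN_{t+1}(z+1)+(1-q)N_{t+1}(z)\\
&\geq P_{t+1}(z)-qd+\xi^+-(T-t-1)\iota\\
&\geq P_t(z)-\iota+\xi^+-(T-t-1)\iota .
\end{align*}
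This proves \eqref{eq:gap}.

Withdrawing at $(t,z)$ gives him $P_t(z)+\iota+\pi\xi$, with $\pi\in\{\frac13,\frac23\}$. By \eqref{eq:gap}, $N_t(z)$ exceeds this by at least
\[
\xi^+-\pi\xi-(T+1)\iota\;\geq\;\frac{|\xi|}3-\frac{|\xi|}4\;>\;0 .
\]
Thus he persists at date $T$. If he persists at all dates after $t$, then persisting at $(t,z)$ is worth $N_t(z)$, and so he persists at date $t$ as well. In every equilibrium he therefore persists throughout. By \eqref{eq:N0}, his payoff is at least $V-\epsilon$. This proves (iii).
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:main} and Its Corollaries}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
After every history, the two continuation payoffs sum to at most $V$. In particular, $\underline u\leq V/2$ and $\epsilon\leq V/6$. Fix the true state $\omega$ and an equilibrium.

Suppose that the manager announces $A=\omega$. After any objection, insisting gives her at least $V-\epsilon>2\epsilon$ by Proposition~\ref{prop:appeal}(ii). She therefore insists, and the new hire obtains at most $\epsilon$. Accepting gives him at least $\underline u>\epsilon$. Hence he accepts, and she obtains at least $\underline u$.

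Suppose that she announces $A\neq\omega$. If he objects with $B=\omega$, insisting gives her at most $\epsilon$ by Proposition~\ref{prop:appeal}(iii). She therefore concedes, and he obtains $V-2\epsilon$. His equilibrium payoff after this announcement is thus at least $V-2\epsilon$, and hers is at most $2\epsilon<\underline u$. It follows that she announces $\omega$.

For existence, select an equilibrium in state $\omega$ of each $\Gamma(A)$ and each $\mathcal A(A,B)$. These exist by continuity and by Proposition~\ref{prop:appeal}(i). After each objection, let the manager choose the better of her two options. She then obtains at least $2\epsilon$, so no objection gives the new hire more than $V-2\epsilon$. After a false announcement, the truthful objection attains this bound, so either it or acceptance is a best response. After the true announcement, acceptance is a best response. Given these choices, the true announcement is optimal.
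\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:full}]
Let $\Gamma(\theta_m,\bar\theta)=\Gamma^*(\theta_m)$. For $\theta_n<\bar\theta$, let $\Gamma(\theta_m,\theta_n)$ pay the manager $\underline u/2$ and the new hire the remainder, whatever their efforts. This plan is interior. By Proposition~\ref{prop:main}, the manager obtains at least $\underline u$ by hiring $\bar\theta$ and exactly $\underline u/2$ by hiring anyone else.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:private}]
By Proposition~\ref{prop:main}, hiring $\theta_n$ gives the manager $U_m(\theta_m,\theta_n)$ in every equilibrium. This proves the first claim. If $U_m(\theta_m,\theta')>U_m(\theta_m,\theta)$ for some $\theta'<\theta$, she hires $\theta'$ from the pool $\{\theta',\theta\}$.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:length} and Its Corollary}

\begin{proof}[Proof of Proposition~\ref{prop:length}]
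By the assumption on $\sigma$, each outcome of each match has probability in $[\frac13,\frac23]$, whatever the efforts. Every strategy profile considered below reaches finitely many public histories.

\textbf{Step 1: Two bounds.}
Let $X$ be a submartingale along the public history with values in $[0,V]$. At a match, let $\Delta$ be the difference between its two possible next values. The conditional expectation of $X^2$ rises by at least $\frac29\Delta^2$ at a match, and it does not fall at any other stage. Summing over matches gives
\begin{equation}\label{eq:qv}
\E\Big[\sum\Delta^2\Big]\leq\tfrac92V^2 .
\end{equation}

Next, let $a=2f(0)^2/\kappa$. An optimal effort $e$ for stake $\Delta_i$ does at least as well as zero effort, so
\[
\frac{\kappa e^2}{2\theta_i}\leq\frac{c(e)}{\theta_i}\leq\frac{|\Delta_i|f(0)e}{\sigma}.
\]
It therefore moves the probability of winning by at most $a\theta_i\lambda|\Delta_i|$ and costs at most $a\theta_i\lambda\Delta_i^2$.

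\textbf{Step 2: The two stakes are close.}
Fix a state and an equilibrium. Continuation payoffs lie in $[0,V]$. Under equilibrium play from any history they are submartingales, because costs are nonnegative. By Step~1, the total expected remaining cost after any history lies between $0$ and $9a\bar\theta V^2\lambda$. This cost equals $V$ minus the sum of the continuation payoffs. Comparing its values after the two outcomes of a match gives
\begin{equation}\label{eq:close}
|\Delta_m-\Delta_n|\leq9a\bar\theta V^2\lambda
\end{equation}
at every match, on or off the equilibrium path.

\textbf{Step 3: Imitation.}
Let $Q_0$ be the distribution of the public history when neither agent exerts effort, the manager sends messages as in the equilibrium for $A$, and the new hire sends messages as in the equilibrium for $B$. Let $Q$ be the distribution when the new hire behaves in the same way but the manager follows her entire equilibrium strategy for $A$. Thus $Q$ results from a costless deviation by the new hire in state $A$.

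Under $Q$, his continuation payoff in the equilibrium for $A$ is a supermartingale. Apply \eqref{eq:qv} to $V$ minus this payoff, and then use \eqref{eq:close}. The manager's stakes in the equilibrium for $A$ satisfy
\[
\E_Q\Big[\sum\Delta_m^2\Big]\leq9V^2+2T\big(9a\bar\theta V^2\lambda\big)^2 .
\]
The transition probabilities of $Q$ and $Q_0$ differ only at matches. By Step~1, they differ there by at most $a\theta_m^A\lambda|\Delta_m|$. The relative entropy between Bernoulli distributions with parameters $p$ and $p_0$ is at most $(p-p_0)^2/(p_0(1-p_0))$. The chain rule for relative entropy therefore gives
\[
\mathrm{KL}(Q\,\|\,Q_0)\leq\tfrac92\big(a\theta_m^A\lambda\big)^2\,\E_Q\Big[\sum\Delta_m^2\Big].
\]
By Pinsker's inequality, the total variation distance between $Q$ and $Q_0$ is at most $\sqrt{\mathrm{KL}(Q\|Q_0)/2}$. Let $w_i\in[0,V]$ be the final payment to agent $i$. For a constant $K'$ that depends only on $(a,V)$,
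\[
U_n^A\geq\E_Q[w_n]\geq\E_{Q_0}[w_n]-K'\theta_m^A\big(\lambda+\bar\theta\sqrt T\lambda^2\big).
\]
Apply the same argument in state $B$ to a manager who exerts no effort and sends her messages for $A$. The reference distribution is again $Q_0$, so
\[
U_m^B\geq\E_{Q_0}[w_m]-K'\theta_n^B\big(\lambda+\bar\theta\sqrt T\lambda^2\big).
\]
Adding the two inequalities and using $w_m+w_n=V$ gives \eqref{eq:length}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:length}]
In (i), $U_m^B+U_n^A\leq2\epsilon$. Hence \eqref{eq:length} gives $V-2\epsilon\leq2K'\bar\theta(\sigma^{-2}+\bar\theta\sqrt T\sigma^{-4})$, and the claim follows for large $\sigma$.

In (ii), let $A$ be the state after any optimal hiring choice, and let $B=(\theta_m,\underline\theta)$. Optimality gives $U_m^A\geq U_m^B$. The total expected cost is then $V-U_m^A-U_n^A\leq V-U_m^B-U_n^A$, and \eqref{eq:length} applies.
\end{proof}

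\singlespacing
\end{document}
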